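# Characterizing the Coincidence of Efficiency and Weak Efficiency by Prices: the Role of Atoms in the Commodity Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study closed production sets with free disposal in an order continuous Banach lattice with a weak unit, such as $L^p$ or $l^p$. Weak efficiency is defined through the quasi-relative interior. If the lattice has at least one atom, the efficient and weakly efficient plans of a convex production set coincide if, and only if, every weakly efficient plan has a strictly positive price. This price is an almost everywhere limit of exact supporting prices. It supports the plan on a dense ideal, but need not be continuous. No interiority, properness or compactness is assumed. In every atomless lattice of this class the characterization fails. Without convexity, in $L^p(\mu)$ with $1<p<+\infty$, the coincidence always yields a dense set of efficient plans with strictly positive marginal prices exactly when $\mu$ is purely atomic. For separable lattices, the coincidence is a coanalytic property in the purely atomic case and is $\mathbf\Pi^1_2$-complete otherwise.

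**Keywords.** Vector optimization, Efficiency, Quasi-relative interior, Efficiency prices, Proper efficiency, Infinite-dimensional commodity space.

**AMS Subject Classification:** 90C29, 90C46, 91B38, 46B42, 03E15.

## 1 Introduction

The equality of the efficient and weakly efficient sets is useful mainly because of what it says about prices. Take a closed convex set in $\mathbb R^n$ with free disposal. Each weakly efficient plan maximizes profit at some nonzero price, and if the two sets coincide, that price is strictly positive. Bonnisseau and Crettez [4] characterized the coincidence in $\mathbb R^n$ and related it to profit maximization and to marginal pricing. Later characterizations appear in [23, 14].

Flores-Bazán, Flores-Bazán and Laengle [12] treated cones with empty interior, as required by models in finance. Using the quasi-relative interior, they proved that the coincidence is equivalent to a midpoint condition, their Assumption (H). They left optimality conditions as the next step. The obstacle is that a weakly efficient plan may have no supporting hyperplane. The usual support theorems therefore assume interior points, properness, bounded marginal efficiency or normal compactness; see [20, 24, 13, 2].

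The purpose of this paper is to determine when the coincidence, by itself, produces prices. We work with closed sets satisfying free disposal in an order continuous function space over a measure $\mu$. The answer depends on the atoms of $\mu$.

Our main result concerns convex sets. If $\mu$ has *one* atom, the coincidence holds exactly when every weakly efficient plan has a strictly positive price. Support is understood in the sense of Malinvaud [19], that is, against deviations in a dense ideal. If $\mu$ has no atom, we construct a convex set for which the coincidence holds and yet most plans, in the sense of Baire category, are efficient and have no such price. For sequence spaces the positive statement is close to Malinvaud's theorem under nontightness; see also [21]. What is new is that a single atom controls an arbitrary continuum of commodities, and that it cannot be dispensed with.

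We then drop convexity. The theorem of Arrow, Barankin and Blackwell [1] approximates efficient plans by plans with strictly positive prices. For weakly compact convex sets it holds in norm when the cone has a bounded base [15, 22], and it fails for $l^2_+$ [9]. We prove that in $l^p$, $1<p<+\infty$, the coincidence gives such a density theorem for marginal prices, without convexity or compactness. Whenever $\mu$ is not purely atomic, there is instead a set all of whose boundary points are efficient and none properly efficient.

Finally, we ask whether the criterion of [12] can be simplified. For production sets in separable spaces, it reduces to a test on pairs of goods if $\mu$ is purely atomic. Otherwise the coincidence is $\mathbf\Pi^1_2$-complete, so the alternation of quantifiers in Assumption (H) cannot be removed. The same completeness holds for compact sets and every closed pointed cone with dense span and empty interior in a separable Banach space.

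Section 2 fixes the model and Section 3 collects preliminaries. Sections 4, 5 and 6 treat the three questions in turn. Section 7 applies the results to a model in finance and to $l^p$, and Section 8 concludes.

## 2 Formulation of the problem

Let $(\Omega,\Sigma,\mu)$ be a probability space. The commodity space $L$ is a Banach function lattice with order continuous norm such that $L^\infty(\mu)\subseteq L\subseteq L^1(\mu)$. Its dual is a space of measurable functions, with $\langle\pi,x\rangle=\int\pi x\,d\mu$ and continuous inclusions $L^\infty\subseteq L^*\subseteq L^1$.

Every order continuous Banach lattice with a weak unit has this form up to a lattice isometry [17, Theorem 1.b.14]. This covers $c_0$, $l^p$, and $L^p$ over a $\sigma$-finite measure, for $1\le p<+\infty$. By [6, Theorem 3.10],
$$L_{++}:=\operatorname{qri}L_+=\{x\in L:\ x>0\ \text{a.e.}\}.$$

A *production set* is a nonempty closed set $Y\subseteq L$ with $Y-L_+=Y$. Its efficient and weakly efficient sets are
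$$E(Y):=\{y\in Y:\ y+k\notin Y\ \ \forall\,k\in L_+\setminus\{0\}\},$$
$$E_W(Y):=\{y\in Y:\ y+q\notin Y\ \ \forall\,q\in L_{++}\}.$$
These are the sets of [12] for $P=-L_+$. Clearly $E(Y)\subseteq E_W(Y)\subseteq\operatorname{bd}Y$.

An ideal $I\subseteq L$ is *order dense* if each $k\in L_+\setminus\{0\}$ dominates a nonzero element of $I_+$. For $q\in L_{++}$, the ideal $L_q:=\{x:\ |x|\le tq\text{ for some }t>0\}$ is order dense. By order continuity it is also norm dense.

**Definition 2.1.** *Let $Y$ be a production set and $\bar y\in Y$.*

*(a) A measurable function $\pi$ with $0<\pi<+\infty$ a.e. is an* efficiency price *at $\bar y$ if there are $y_n\in Y$ and $\pi_n\in L^*$ such that*
$$\langle\pi_n,y_n\rangle=\max_{y\in Y}\langle\pi_n,y\rangle,\quad y_n\to\bar y,\quad\langle\pi_n,y_n-\bar y\rangle\to0,\quad\pi_n\to\pi\ \text{a.e.}$$

*(b) The plan $\bar y$ is* competitive *if there are an order dense ideal $I$ and a linear functional $f$ on $I$ such that $f>0$ on $I_+\setminus\{0\}$, and $f(x)\le0$ whenever $x\in I$ and $\bar y+x\in Y$.*

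*(c) A* marginal price *at $\bar y$ is a Fréchet normal, that is, some $\pi\in L^*$ with $\langle\pi,y-\bar y\rangle\le o(\|y-\bar y\|)$ for $y\in Y$.*

*(d) The plan $\bar y$ is* properly efficient [5] *if the contingent cone to $Y$ at $\bar y$ meets $L_+$ only at $0$.*

With $I$ the finitely supported sequences, (b) is support in Malinvaud's sense. It requires neither continuity nor countable additivity of $f$. Our positive results give the strong properties (a) and (c), whereas our counterexamples exclude the weak properties (b) and (d).

## 3 Basic Facts and Preliminaries

Under free disposal the coincidence is a substitution property.

**Proposition 3.1.** *Let $Y$ be a production set.*

*(a) $E(Y)=E_W(Y)$ if, and only if,*
$$\forall\,y\in Y,\ \ \forall\,k\in L_+\setminus\{0\},\ \ \exists\,q\in L_{++}:\quad y-k+q\in Y.\tag{S}$$

*(b) If (S) holds and $\pi\in L^*\setminus\{0\}$ attains its maximum on $Y$, then $\pi>0$ a.e.*

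*Proof.* (a): The inefficient plans are exactly the points $y-k$ with $y\in Y$ and $k\in L_+\setminus\{0\}$. Property (S) says that none of them is weakly efficient.

(b): Free disposal gives $\pi\ge0$, so every maximizer is weakly efficient. Let $y$ be a maximizer. If $\pi=0$ on a set $B$ with $\mu(B)>0$, then $y-1_B$ is an inefficient maximizer, contradicting (a). □

**Proposition 3.2.** *Let $Y$ be a production set and $\bar y\in Y$.*

*(a) If $\pi$ is an efficiency price at $\bar y$, there is a measurable $w$ with $\pi\le w<+\infty$ a.e. such that*
$$\int\pi\,(y-\bar y)\,d\mu\le0\quad\text{for all }y\in Y\text{ with }\int w\,(y-\bar y)^-d\mu<+\infty.\tag{1}$$
*In particular, $\bar y$ is competitive.*

*(b) A competitive plan is efficient.*

*(c) A plan with a strictly positive marginal price is properly efficient, and a properly efficient plan is efficient.*

*Proof.* (a): By free disposal $\pi_n\ge0$. The function $w:=\sup_n\pi_n$ is finite a.e. For $y$ as in (1) and $x:=y-\bar y$, we have $\langle\pi_n,x\rangle\le\langle\pi_n,y_n-\bar y\rangle\to0$. Fatou's lemma for $\pi_nx^+$ and dominated convergence for $\pi_nx^-$ give (1). Now take $I:=\{x\in L:\int w|x|\,d\mu<+\infty\}$.

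(b): If $\bar y+k\in Y$ with $k\in L_+\setminus\{0\}$, choose $h\in I_+\setminus\{0\}$ with $h\le k$. Then $\bar y+h\in Y$, so $f(h)\le0$, which is impossible.

(c): A marginal price is nonpositive on the contingent cone. If $\bar y+k\in Y$ with $k\geq0$, then $\bar y+tk\in Y$ for $0\le t\le1$, so $k$ lies in that cone. □

We shall use three known results.

**Theorem 3.3.**

*(a)* [11, Lemma A1.1] *For measurable functions $f_n\ge0$ there are $g_n\in\operatorname{conv}\{f_n,f_{n+1},\dots\}$ converging a.e. to a function with values in $[0,+\infty]$.*

*(b)* [7] *Let $Y$ be a closed convex subset of a Banach space, $0\in Y$, and let $\pi$ be a continuous linear functional with $\sup_Y\pi\le\varepsilon^2$, where $\varepsilon>0$. Then some $\pi'$ with $\|\pi'-\pi\|\le\varepsilon$ attains its maximum on $Y$ at a point of norm at most $\varepsilon$.*

*(c)* (Stechkin; see [10]) *Let $Y$ be a nonempty closed subset of a uniformly convex Banach space. For a residual set of points $x$, every sequence $y_n\in Y$ with $\|x-y_n\|\to\operatorname{dist}(x,Y)$ converges.*

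When $\mu$ is not purely atomic, $\Omega_c$ denotes its atomless part and $\nu:=\mu(\cdot\cap\Omega_c)/\mu(\Omega_c)$. We then fix independent random variables $U_1,U_2,\dots$ on $(\Omega_c,\nu)$, uniformly distributed on $]0,1[$. For each interval $J\subseteq[0,1]$,
$$\int_{\{U_n\in J\}}x\,d\nu\longrightarrow|J|\int x\,d\nu\qquad\forall\,x\in L^1(\nu).\tag{2}$$
Indeed, the functions $1_{\{U_n\in J\}}-|J|$ are orthogonal and uniformly bounded, and $L^2(\nu)$ is dense in $L^1(\nu)$.

## 4 Characterizing the Coincidence by Prices: Convex Production Sets

**Theorem 4.1.** *Assume that $\mu$ has an atom, and let $Y$ be a convex production set. The following assertions are equivalent:*

*(a) $E(Y)=E_W(Y)$;*

*(b) every $\bar y\in E_W(Y)$ has an efficiency price;*

*(c) every $\bar y\in E_W(Y)$ is competitive.*

*Proof.* Proposition 3.2 gives (b) $\Rightarrow$ (c) $\Rightarrow$ (a). Assume (a). After a translation, $\bar y=0\in E(Y)$. Let $e$ be the indicator function of an atom, and put
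$$D_n:=\{\pi\in L^*_+:\ \langle\pi,e\rangle=1,\ \ \langle\pi,y\rangle\le4^{-n}\ \ \forall\,y\in Y\}.$$
These sets are convex and decreasing. They are also nonempty. Indeed, $4^{-n}e\notin Y$, so some $\pi\in L^*$ satisfies $0\le\sup_Y\pi<4^{-n}\langle\pi,e\rangle$. Free disposal gives $\pi\ge0$, and we normalize.

By Theorem 3.3(a) there are $\pi_n\in D_n$ converging a.e. to some $\pi$ with values in $[0,+\infty]$.

*The limit is finite.* By (S) there is $q_0\in L_{++}$ with $q_0-e\in Y$. Thus $\langle\pi_n,q_0\rangle\le1+4^{-n}$, and Fatou's lemma gives $\int\pi q_0\,d\mu\le1$.

*The limit is strictly positive.* Suppose $\mu\{\pi=0\}>0$. By Egorov's theorem there is a set $B$ with $\mu(B)>0$ and $\langle\pi_n,1_B\rangle\to0$. By (S) there is $q\in L_{++}$ with $q-1_B\in Y$. Since $q$ is a positive constant on the atom, $q\ge\delta e$ for some $\delta>0$. Hence
$$\delta\le\langle\pi_n,q\rangle\le\langle\pi_n,1_B\rangle+4^{-n}\to0,$$
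a contradiction.

Finally, Theorem 3.3(b) gives $\pi_n'\in L^*$ attaining its maximum on $Y$ at some $y_n$, with $\|y_n\|\le2^{-n}$ and $\|\pi_n'-\pi_n\|\le2^{-n}$. Then $0\le\langle\pi_n',y_n\rangle\le2\cdot4^{-n}$. Moreover $\sum_n\|\pi_n'-\pi_n\|_{L^1}<+\infty$, so $\pi_n'\to\pi$ a.e. Thus $\pi$ is an efficiency price at $0$. □

By Proposition 3.1(b), the prices $\pi_n'$ are strictly positive for large $n$. So assertion (b) is an approximation of Arrow–Barankin–Blackwell type in which the prices converge too, and their limit remains strictly positive.

The atom serves as a unit of account for all the prices $\pi_n$. The next lemma shows that in an atomless space there may be no such unit. It rests on the classical fact that no series converges most slowly.

**Lemma 4.2.** *Assume that $\mu$ is atomless, and put $\pi_n:=\min\{U_n^{-2},n^4\}\in L^\infty$. For every $k\in L_+\setminus\{0\}$ one has $\langle\pi_n,k\rangle\to+\infty$, and there is $q\in L_{++}$ with*
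$$\langle\pi_n,q\rangle/\langle\pi_n,k\rangle\to0.$$

*Proof.* Put $a_n:=\langle\pi_n,k\rangle>0$. We claim that $\sum_n1/a_n<+\infty$.

Suppose not. Set $s_n:=\sum_{i\le n}1/a_i$ and $\theta_n:=1/(a_ns_n)\le1$. By the Abel–Dini theorem,
$$\sum_n\theta_n=+\infty,\qquad\sum_n\theta_n^2a_n=\sum_n\frac1{a_ns_n^2}<+\infty.$$
The second relation says that $k\sum_n\theta_n^2\pi_n$ is integrable. Hence $\theta_n^2\pi_n\to0$ a.e. on $\{k>0\}$. On the other hand, the two Borel–Cantelli lemmas show that, almost surely, $U_n\ge n^{-2}$ for all large $n$ and $U_n\le\theta_n$ for infinitely many $n$. When both inequalities hold, $\theta_n^2\pi_n=\theta_n^2U_n^{-2}\ge1$. This contradiction proves the claim. In particular $a_n\to+\infty$.

Put $b_n:=a_n\big(\sum_{i\ge n}1/a_i\big)^{1/2}$. Then $b_n/a_n\to0$, and $\sum_n1/b_n<+\infty$ by Dini's theorem on remainders. So, almost surely, only finitely many $n$ satisfy $U_n<1/b_n$. Let $N$ be the largest of them, with $N:=0$ if there is none, and let $q:=(1+N)^{-4}\in L_{++}$.

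On $\{N\ge n\}$ we have $\pi_nq\le1$. On $\{N<n\}$ we have $U_n\ge1/b_n$. Therefore
$$\langle\pi_n,q\rangle\le1+\int_{\{U_n\ge1/b_n\}}U_n^{-2}\,d\mu\le1+b_n=o(a_n).\qquad\square$$

**Theorem 4.3.** *Assume that $\mu$ is atomless. There is a convex production set $Y$ such that:*

*(a) $0\in Y$, the set $Y\cap L_+$ is bounded, and $E(Y)=E_W(Y)$;*

*(b) the efficient plans that are not competitive form a residual subset of $Y$, which contains $0$.*

*Proof.* Let $\Phi(y):=\int y\,d\mu+\|y^+\|$, a continuous, sublinear and increasing function. With $\pi_n$ as in Lemma 4.2, define
$$Y:=\{y\in L:\ \Phi(y)\le1,\ \ \langle\pi_n,y\rangle\le1\ \ \forall\,n\}.$$
This is a convex production set containing $0$, and $Y\cap L_+$ lies in the unit ball.

*Step 1: (S) holds.* Given $y\in Y$ and $k\in L_+\setminus\{0\}$, take $q$ from Lemma 4.2. For small $\varepsilon>0$ we have $\varepsilon\langle\pi_n,q\rangle\le\langle\pi_n,k\rangle$ for all $n$, and
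$$\Phi(y-k+\varepsilon q)\le\Phi(y)-\int k\,d\mu+\varepsilon\Phi(q)\le1.$$
Hence $y-k+\varepsilon q\in Y$. This proves (a).

*Step 2: plans that are not competitive.* Let $Y^\circ$ be the set of plans at which every defining inequality is strict. It is a $G_\delta$ set. It is dense in $Y$, because $tY\subseteq Y^\circ$ for $0\le t<1$.

Suppose that $y\in Y^\circ$ is competitive, with ideal $I$ and functional $f$. Take $k\in I_+\setminus\{0\}$, take $q$ from Lemma 4.2, and put $h:=q\wedge k\in I_+\setminus\{0\}$. Fix $t>0$. Then $\langle\pi_n,th-k\rangle\le0$ for all but finitely many $n$, so $y+s(th-k)\in Y$ for small $s>0$. Hence $tf(h)\le f(k)$ for every $t>0$, contradicting $f(h)>0$. So no plan of $Y^\circ$ is competitive.

*Step 3: efficient plans.* Consider the relatively open sets
$$O_N:=\{y\in Y:\ \langle\pi_n,y\rangle>-1\ \text{for some }n\ge N\}.$$
Since $\langle\pi_n,k\rangle\to+\infty$ for every $k\in L_+\setminus\{0\}$, each plan in $\bigcap_NO_N$ is efficient. In particular, $0$ is efficient and not competitive.

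It follows that $\operatorname{int}Y=\emptyset$. Otherwise a nonzero continuous functional would support $Y$ at $0$, and it would be strictly positive by Proposition 3.1(b).

*Step 4: each $O_N$ is dense in $Y$.* Suppose that a nonempty relatively open set $V\subseteq Y$ misses $O_N$. It contains a plan $y=y'-\delta1_\Omega$ with $y'\in Y^\circ$ and $\delta>0$. Choose $r>0$ so that, for $\|x\|<r$, the point $y+x$ satisfies the constraint on $\Phi$ and the first $N$ linear constraints, and lies in $V$ whenever it lies in $Y$.

Let $q$ correspond to $k=1_\Omega$ in Lemma 4.2, and take $x\in L_q$ with $\|x\|<r$. For every $t\in\mathbb R$,
$$\langle\pi_n,y+tx\rangle\le1-\big(\delta-o(1)\big)\langle\pi_n,1_\Omega\rangle\to-\infty.$$
So the convex function $\psi(t):=\sup_{n\ge N}\langle\pi_n,y+tx\rangle$ is finite on $\mathbb R$, hence continuous. If $t\in[0,1]$ and $\psi(t)\le1$, then $y+tx\in V$, and therefore $\psi(t)\le-1$. Since $\psi(0)\le-1$, continuity gives $\psi(1)\le-1$. Thus $y+x\in Y$.

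As $L_q$ is dense and $Y$ is closed, $y\in\operatorname{int}Y$, contradicting Step 3. Hence $Y^\circ\cap\bigcap_NO_N$ is residual in $Y$, which proves (b). □

Together, the two theorems give our main result.

**Corollary 4.4.** *The following assertions are equivalent:*

*(a) $\mu$ has an atom;*

*(b) for every convex production set with $E(Y)=E_W(Y)$, each efficient plan has an efficiency price;*

*(c) for every convex production set with $E(Y)=E_W(Y)$, each efficient plan is competitive.*

## 5 Nonconvex Production Sets and Marginal Prices

Without convexity one cannot expect a strictly positive marginal price at every efficient plan. The set $\{y\in\mathbb R^2:\ y_1^3+y_2\le0\}$ has none at the origin. The appropriate question is whether such prices exist on a dense set.

**Theorem 5.1.** *Let $L=L^p(\mu)$ with $1<p<+\infty$, and let $Y$ be a production set with $E(Y)=E_W(Y)$. Assume that $\mu$ is purely atomic or that $Y$ is weakly closed. Then the plans having a strictly positive marginal price are dense in $\operatorname{bd}Y$, and hence in $E(Y)$.*

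*Proof.* We may assume $Y\ne L$. Put $d(x):=\operatorname{dist}(x,Y)^p$. By Theorem 3.3(c) there is a dense $G_\delta$ subset $G$ of $L\setminus Y$ at whose points all minimizing sequences converge. Each $x\in G$ has a unique nearest point $z(x)\in Y$. The map $z$ is continuous on $G$, because $x_n\to x$ makes $(z(x_n))$ a minimizing sequence for $x$.

Since $z(x)\wedge x\in Y$ is also a nearest point, $h(x):=x-z(x)$ belongs to $L_+\setminus\{0\}$. Moreover,
$$z(x)\in E_W(Y)=E(Y).\tag{3}$$
Indeed, if $z(x)+q\in Y$ with $q\in L_{++}$, the plan $z(x)+q\wedge h(x)$ would be closer to $x$.

For $y\in Y$ we have $\|h(x)-(y-z(x))\|^p\ge\|h(x)\|^p$. As $\|\cdot\|^p$ is Fréchet differentiable, $h(x)^{p-1}$ is a marginal price at $z(x)$.

For $\eta>0$ let $G_\eta:=\{x\in G:\ \mu\{h(x)=0\}<\eta\}$. This set is open in $G$, since $\{h\in L:\ \mu\{h=0\}\ge\eta\}$ is closed. We claim that it is dense. The argument uses many small steps, as in the multidirectional mean value inequality [8].

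Suppose that an open ball $V\subseteq L\setminus Y$ misses $G_\eta$. For every $x\in V$ and $s>0$ there is then a set $A$ with
$$\mu(A)\ge\eta,\qquad d(x+s1_A)\le d(x)+2s^p.\tag{4}$$
To see this, take $x'\in G\cap V$ and $A:=\{h(x')=0\}$. Then
$$d(x'+s1_A)\le\|h(x')+s1_A\|^p\le d(x')+s^p.$$
Since $d$ is uniformly continuous on bounded sets, (4) follows when $x'$ is close enough to $x$.

Fix $x_0\in G\cap V$ and $t>0$ such that $x_0+k\in V$ whenever $0\le k\le t$ a.e. Apply (4) $N$ times with $s=t/N$. This yields $k_N$ with
$$0\le k_N\le t,\qquad\int k_N\,d\mu\ge\eta t,\qquad d(x_0+k_N)\le d(x_0)+2t^pN^{1-p}.$$
Choose $y_N\in Y$ with $\|x_0+k_N-y_N\|^p\le d(x_0+k_N)+1/N$. By free disposal $y_N-k_N\in Y$. This is a minimizing sequence for $x_0$, so it converges to $z(x_0)$.

Along a subsequence, $k_N$ converges weakly to some $k\ge0$ with $\int k\,d\mu\ge\eta t$. If $\mu$ is purely atomic, the convergence holds on each atom, hence in norm by dominated convergence. Under either hypothesis we obtain $z(x_0)+k\in Y$, contradicting (3). The claim is proved.

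By Baire's theorem, $\bigcap_nG_{1/n}$ is dense in $L\setminus Y$. For $x$ in this set, the marginal price $h(x)^{p-1}$ is strictly positive. Any $y\in\operatorname{bd}Y$ is a limit of such points $x$, and $\|z(x)-y\|\le2\|x-y\|$. □

The next theorem shows that one atom no longer suffices, even when $Y$ has interior points. It holds in every space $L$ of Section 2.

**Theorem 5.2.** *Assume that $\mu$ is not purely atomic. There is a Lipschitz function $F:L\to\mathbb R$, with $F(y+k)>F(y)$ for all $y\in L$ and $k\in L_+\setminus\{0\}$, such that $Y:=\{F\le F(0)\}$ satisfies*
$$E(Y)=E_W(Y)=\operatorname{bd}Y\ne\emptyset$$
*and has no properly efficient plan.*

*Proof.* Fix an integer $m\ge2$ and $r\in\mathbb R$. For $j\ge1$ and $1\le i\le m$, let $H_{j,i}:=\{(i-1)/m\le U_j<i/m\}$. Put
$$a_j(y):=\min_{i}\ m\int_{H_{j,i}}y\,d\nu,\qquad g_{m,r}(y):=\inf_{j\ge1}\Big[\frac1{j^2}+\Big(2-\frac1j\Big)\big(a_j(y)-r\big)^+\Big].$$
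The function $g_{m,r}$ is nondecreasing and $2m$-Lipschitz for the norm of $L^1(\nu)$. We have $a_j(y)\le\int y\,d\nu$, and $a_j(y)\to\int y\,d\nu$ by (2). Let $\alpha:=\int y\,d\nu-r$. There are two cases.

(i) If $\alpha\le0$, then $g_{m,r}(y)=0$.

(ii) If $\alpha>0$, the bracket tends to $2\alpha$ as $j\to\infty$. For $j>1/\alpha$ it is at most $j^{-2}+2\alpha-\alpha/j<2\alpha$. So the infimum is attained at some $j$, and $g_{m,r}(y)>0$. Let $H$ be a cell $H_{j,i}$ attaining $a_j(y)$. Then $\nu(H)=1/m$, and $g_{m,r}(y+k)=g_{m,r}(y)$ for every $k\ge0$ vanishing on $H$.

Enumerate the rationals as $(r_n)_{n\ge1}$. Put $m_n:=2^{n+2}$ and $g_n:=\min\{1,g_{m_n,r_n}\}$. Fix $H_0\subseteq\Omega_c$ with $\nu(H_0)=1/4$, and define the Lipschitz function
$$F(y):=\int_{H_0\cup(\Omega\setminus\Omega_c)}y\,d\mu+\sum_{n\ge1}2^{-n}m_n^{-2}\,g_n(y)^2.$$

Let $k\in L_+\setminus\{0\}$. If $k$ is nonzero outside $\Omega_c$, adding $k$ strictly increases the first term. Otherwise $\int y\,d\nu\le r_n<\int(y+k)\,d\nu$ for some $n$, and then $g_n(y)=0<g_n(y+k)$. Hence $F(y+k)>F(y)$. Consequently $E(Y)$, $E_W(Y)$ and $\operatorname{bd}Y$ all equal $\{F=F(0)\}$.

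Now let $y\in Y$. For each $n$ with $r_n<\int y\,d\nu$, take the cell $H_n$ given by (ii). Remove these cells and $H_0$ from $\Omega_c$, and call the remainder $B$. Then $\nu(B)\ge1/2$.

Let $t>0$. For those $n$ we have $g_n(y+t1_B)=g_n(y)$. For the other $n$ we have $g_n(y)=0$ and $g_n(y+t1_B)\le2m_nt$. Thus $F(y+t1_B)\le F(y)+4t^2$, and so
$$y+t1_B-\frac{4t^2}{\mu(H_0)}1_{H_0}\in Y\qquad\forall\,t>0.$$
Therefore $1_B$ lies in the contingent cone to $Y$ at $y$. □

**Corollary 5.3.** *Let $L=L^p(\mu)$ with $1<p<+\infty$. The following assertions are equivalent:*

*(a) $\mu$ is purely atomic;*

*(b) for every production set with $E(Y)=E_W(Y)$, the plans with a strictly positive marginal price are dense in $E(Y)$;*

*(c) every production set with $E(Y)=E_W(Y)\ne\emptyset$ has a properly efficient plan.*

## 6 The Complexity of the Coincidence

Both (S) and Assumption (H) of [12] have the form "for all vectors there is a vector such that a Borel condition holds". Properties of this form are called $\mathbf\Pi^1_2$. Those that need only the universal quantifier are called *coanalytic*.

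We give the closed subsets of a separable Banach space the Effros Borel structure. A $\mathbf\Pi^1_2$ class is *complete* if every $\mathbf\Pi^1_2$ subset of $2^{\mathbb N}$ is its preimage under a Borel map. Such a class is neither analytic nor coanalytic. See [16] for these notions.

**Theorem 6.1.** *Let $L$ be separable, and let $\mathcal R$ be the class of production sets with $E(Y)=E_W(Y)$.*

*(a) If $\mu$ is purely atomic and $e_i$ are the indicator functions of its atoms, a production set $Y$ belongs to $\mathcal R$ if, and only if,*
$$\forall\,y\in Y,\ \ \forall\,i,j,n,\ \ \exists\,m\in\mathbb N:\quad y-\tfrac1ne_i+\tfrac1me_j\in Y.\tag{5}$$
*In particular, $\mathcal R$ is coanalytic.*

*(b) If $\mu$ is not purely atomic, $\mathcal R$ is $\mathbf\Pi^1_2$-complete.*

*Proof.* The relation $y\in Y$ is Borel. The class of production sets is Borel as well: free disposal can be tested on a dense sequence of Borel selectors of $Y$ and a dense sequence in $L_+$. By (S), $\mathcal R$ is $\mathbf\Pi^1_2$.

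(a): Clearly (S) implies (5). Conversely, let $y\in Y$ and $k\ge\delta e_i$ with $\delta>0$. Choose integers $n_j$ with $\sum_j1/n_j\le\delta$. Starting from $y_0:=y$, use (5) and free disposal to obtain
$$y_j:=y_{j-1}-e_i/n_j+e_j/m_j\in Y,\qquad m_j\ge2^j.$$
Closedness and free disposal give $y-k+\sum_je_j/m_j\in Y$, which is (S).

(b): Split $\Omega_c$ into sets $B_0,B_1,\dots$ of positive measure. Choose a measurable $\rho:\Omega\to[1,+\infty[$ with $\int_{B_i}\rho\,d\mu=+\infty$ for all $i\ge1$. For $\alpha\in2^{\mathbb N}$ put
$$c_\alpha:=\sum_{i\ge1}2^{-i}1_{B_{2i-\alpha_i}}.$$
The map $\alpha\mapsto c_\alpha$ is continuous into $L$.

*Step 1: a family of cones.* For a finite or infinite sequence $s$ of positive integers, define
$$w_s:=\rho+\sum_ns_n1_{\{U_{s_n}\le2^{-n}\}},\qquad W_s:=\Big\{x\in L:\ \int w_sx^+d\mu\le\int x^-d\mu\Big\}.$$
By the Borel–Cantelli lemma, $w_s$ is finite a.e. Each $W_s$ satisfies free disposal and is closed by Fatou's lemma.

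Each $W_s$ also satisfies (S), with $q:=(\int k\,d\mu)/w_s$. This is because the function $t\mapsto w_st^+-t^-$ has slopes between $1$ and $w_s$.

We have $W_s\subseteq W_{s|n}\subseteq W_\emptyset$, and $W_s=\bigcap_nW_{s|n}$ for infinite $s$. Every $W_s$ contains the production set
$$W_*:=\{x\in W_\emptyset:\ x\le0\text{ on }\Omega_c\}.$$
We shall need the following fact:
$$x_l\in W_{s^l},\quad x_l\to x,\quad s^l_n\to\infty\text{ for some fixed }n\quad\Longrightarrow\quad x\in W_*.\tag{6}$$
Indeed, with $m=s^l_n$, the integral of $x_l^+$ over $\{U_m\le2^{-n}\}$ is at most $\|x_l\|_{L^1}/m$, which tends to $0$. By (2) it also tends to $2^{-n}\int_{\Omega_c}x^+d\mu$. Thus $x\le0$ on $\Omega_c$.

*Step 2: the reduction.* Let $Z\subseteq2^{\mathbb N}$ be $\mathbf\Pi^1_2$. There is a tree $T$ such that
$$z\in Z\iff\forall\,\alpha\in2^{\mathbb N},\ \exists\,\beta\in\mathbb N^{\mathbb N},\ \forall\,n:\ (z|n,\alpha|n,\beta|n)\in T.$$
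Call $s$ *admissible* for $(z,\alpha)$ if $(z|n,\alpha|n,s|n)\in T$ for every finite $n\le|s|$. With the convention $2^{-\infty}=0$, put
$$Y_z:=\bigcup_\alpha\,(c_\alpha+W_*)\ \cup\bigcup_{\alpha,\ s\text{ admissible}}\big(c_\alpha-2^{-|s|}1_\Omega+W_s\big).$$

This set satisfies free disposal. To see that it is closed, note first that the first union is closed, by compactness of $2^{\mathbb N}$. Consider a convergent sequence $c_{\alpha^l}-2^{-|s^l|}1_\Omega+x_l$ in the second union. We may assume that $\alpha^l\to\alpha$ and that the lengths $|s^l|$ are constant or tend to infinity. Then $x_l$ converges to some $x$.

If some entry $s^l_n$ is unbounded in $l$, then (6) and free disposal put the limit in $c_\alpha+W_*$. Otherwise a subsequence of $(s^l)$ converges entrywise to some $s$ admissible for $(z,\alpha)$, and $x\in W_s$. In both cases the limit belongs to $Y_z$.

The pieces with infinite $s$ lie in the closure of the union of those with finite $s$. Hence, for every open $V\subseteq L$, the set $\{z:\ Y_z\cap V\ne\emptyset\}$ is open. So $z\mapsto Y_z$ is Borel.

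*Step 3: $Y_z\in\mathcal R$ if, and only if, $z\in Z$.* If $z\in Z$, each $c_\alpha+W_*$ is contained in a piece $c_\alpha+W_\beta$ with $\beta$ infinite. Then $Y_z$ is a union of sets satisfying (S), so it satisfies (S).

If $z\notin Z$, take $\alpha$ having no infinite admissible sequence. Suppose that $c_\alpha-1_{B_0}+q\in Y_z$ for some $q\in L_{++}$. Let the piece containing this point have index $\alpha'$ and shift $-\theta1_\Omega$, with $\theta\ge0$. Then
$$\int\rho\,\big(c_\alpha-c_{\alpha'}+\theta1_\Omega-1_{B_0}+q\big)^+d\mu<+\infty.$$
If $\alpha'\ne\alpha$ or $\theta>0$, the function in parentheses exceeds a positive constant on some $B_i$ with $i\ge1$. This is impossible by the choice of $\rho$. Hence the piece is $c_\alpha+W_*$, which is also impossible, since $q>0$ on $B_1$. So (S) fails for $y=c_\alpha$ and $k=1_{B_0}$. □

The criterion of [12] does not assume free disposal. In that generality atoms do not help. In the next theorem, $E$ and $E_W$ are defined with $P$ and $\operatorname{qri}P$ in place of $L_+$ and $L_{++}$.

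**Theorem 6.2.** *Let $X$ be a separable Banach space and $P\subseteq X$ a closed, convex and pointed cone with $\operatorname{cl}(P-P)=X$ and $\operatorname{int}P=\emptyset$. The class of compact sets $Y\subseteq X$ with $E(Y)=E_W(Y)$ is $\mathbf\Pi^1_2$-complete. Moreover, there is a compact $Y$ such that $E(Y)$ is compact and $E_W(Y)$ is not Borel.*

*Proof.* By [6, Theorems 2.19 and 3.10], $Q:=\operatorname{qri}P$ is nonempty, hence dense in $P$. It consists of the points of $P$ at which no element of $P^*\setminus\{0\}$ vanishes. Since $P^*\setminus\{0\}$ is a countable union of weak\* compact sets, $Q$ is a $G_\delta$ set. In particular, the class is $\mathbf\Pi^1_2$. By the Bishop–Phelps theorem [3], $P\setminus Q$ is dense in $P$ too.

By separability there is $\ell\in X^*$ strictly positive on $P\setminus\{0\}$. Let $B:=\{x\in P:\ \ell(x)=1\}$. The set $Q\cap B$ is a dense $G_\delta$ in $B$ with dense complement, so it is not $F_\sigma$. Hurewicz's theorem [16, Theorem 21.18] gives a Cantor set $K\subseteq B$ such that $K\cap Q$ is homeomorphic to $\mathbb N^{\mathbb N}$. Fix $k_0\in K\setminus Q$, and put $K_0:=(K\cup\{0\})-(K\cup\{0\})$.

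We claim that the closed set $K_0+P$ has empty interior. Approximating some $q\in Q$ by points of $P\setminus Q$, we obtain $\pi_n\in P^*$ with $\|\pi_n\|=1$ and $\pi_n(q)\to0$. Every weak\* cluster point belongs to $P^*$ and vanishes at $q$, so it is zero. Hence $\pi_n\to0$ uniformly on compact sets. If $K_0+P$ contained a ball with center $x$ and radius $\varepsilon$, we would have $\pi_n(x)-\varepsilon\ge\min_{K_0}\pi_n$. This fails for large $n$, proving the claim.

Mycielski's theorem [16, Theorem 19.1] now gives a Cantor set $C\subseteq X$ with $c-c'\notin K_0+P$ for all distinct $c,c'\in C$. For a compact set $D\subseteq C\times K$, put
$$Y(D):=C\cup(C+k_0)\cup\{c+k:\ (c,k)\in D\}.$$
Points built on different elements of $C$ are incomparable, and so are distinct points of $K$. Hence $E(Y(D))=Y(D)\setminus C$, which is compact, and
$$E_W(Y(D))\cap C=\{c\in C:\ (c,k)\notin D\ \ \forall\,k\in K\cap Q\}.$$

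Since $K\cap Q$ is homeomorphic to $\mathbb N^{\mathbb N}$, every analytic set $A\subseteq2^{\mathbb N}\times C$ is the projection of a relatively closed subset of $2^{\mathbb N}\times C\times(K\cap Q)$. Let $D$ be the closure of that subset, with sections $D_z$. The map $z\mapsto Y(D_z)$ is Borel, since $\{(z,y):\ y\in Y(D_z)\}$ is compact. Furthermore,
$$E_W(Y(D_z))\setminus E(Y(D_z))=C\setminus A_z.$$
Every $\mathbf\Pi^1_2$ subset of $2^{\mathbb N}$ has the form $\{z:\ A_z=C\}$, which proves completeness. A section $A_z$ that is not Borel gives the last assertion. □

## 7 Applications in $L^p$ and $l^p$

### A Model in Finance

In the model of [12, Section 6], a plan is a random payoff in $L^2$ over an atomless state space. The production set allows inaction, is convex, satisfies free disposal, and has a bounded positive part. The closed set of Theorem 4.3 has all four properties and satisfies Assumption (H). Nevertheless, most of its plans are efficient and have no strictly positive state prices on any order dense ideal.

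The conclusion is reversed once a present date is added, as in the two-date models of [18]. A plan is then $y=(y_0,y_1)\in\mathbb R\times L^2$, and the present date is an atom. Theorem 4.1 and (1) give the following rule, with prices normalized at that date.

**Corollary 7.1.** *Let $Y\subseteq\mathbb R\times L^2$ be a convex production set with $E(Y)=E_W(Y)$. A plan $\bar y\in Y$ is efficient if, and only if, there are random variables $0<\pi\le w<+\infty$ such that*
$$y_0-\bar y_0+\mathbb E\big[\pi\,(y_1-\bar y_1)\big]\le0$$
*for all $y\in Y$ with $\mathbb E\big[w\,(y_1-\bar y_1)^-\big]<+\infty$.*

### Sequence Spaces

In $l^p$ with $1<p<+\infty$, Theorems 4.1, 5.1 and 6.1(a) all apply. Even here, efficiency prices cannot be replaced by continuous ones.

**Example 7.2.** Let
$$Y:=\Big\{y\in l^p:\ \sum_{i\ge1}2^{-i}\big(\exp(4^iy_i)-1\big)\le0\Big\}.$$
This is a convex production set, closed by Fatou's lemma. For $y\in Y$ and $k\in l^p_+\setminus\{0\}$, the sum is negative at $y-k$. All coordinates can then be raised slightly, so (S) holds. The plan $0$ is efficient.

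On each finite-dimensional coordinate section, the boundary is smooth at $0$ with normal $(2^i)$. Any continuous functional supporting $Y$ at $0$ is therefore a multiple of $(2^i)_{i\ge1}$, and so it is zero.

## 8 Conclusions

For closed production sets with free disposal in order continuous function spaces, the atoms decide what the coincidence of efficiency and weak efficiency says about prices. For convex sets, it always gives strictly positive prices on a dense ideal exactly when there is at least one atom. For nonconvex sets in $L^p$, $1<p<+\infty$, it always gives strictly positive marginal prices at a dense set of efficient plans exactly when the measure is purely atomic. Theorem 6.2 also shows that, without convexity, weak efficiency defined through the quasi-relative interior can be harder to describe than efficiency itself.

We have not treated Clarke normals. Theorem 5.2 does not decide whether, when $\mu$ has an atomless part, the coincidence forces a strictly positive Clarke normal at some plan.
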